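# When Does the Thresholded Graphical Lasso Adjust for Latent Variables? A Sharp Boundary and Spurious Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recorded neurons share input from neurons that are not recorded. Wang and Allen (2021) proposed to remove the resulting false edges by thresholding the graphical Lasso, and gave a guarantee for latent variables that explain a vanishing part of each variance. We ask what happens when the input is strong but spread over all $p$ nodes. It then changes each entry of the precision matrix by only $O(1/p)$, so thresholding should be easy. We show that an $\ell_1$ penalty of weight $\lambda$ can gather this diffuse effect into false edges of size $p\lambda^2$, which diverges in high dimensions. For one latent variable and weakly coupled graphs, we find the exact boundary of this phenomenon. As $\lambda\to0$, it can occur if the ratio of the largest to the smallest loading exceeds $1+\sqrt2$. Below that ratio, order $\log p$ samples suffice for exact recovery. With two latent variables it can occur at every ratio above $1$. With Gaussian loadings it occurs on every well-conditioned graph of bounded degree, and it joins strongly driven nodes with nearly identical tuning.

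## 1 Introduction

Graphical models are a standard way to estimate functional connectivity from neural recordings. Since most of the circuit is unobserved, the estimated graph contains edges that reflect shared input. Thresholding rests on the idea that these edges are small. In the population precision matrix this is often true, because an input that reaches many neurons contributes little to any one pair. However, the threshold is applied to a penalized estimate, and the penalty may prefer another way to represent the same input. This suggests a question: **if the latent variables create only tiny false edges in the population, can the graphical Lasso make them large, and when?**

### 1.1 Related Work

Suppose that $p$ observed and $r$ latent variables are jointly Gaussian. Let $S$ be the precision matrix of the observed variables given the latent ones. Its off-diagonal support is the graph of interest. After the latent variables are whitened, the observed covariance is

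$$
\Sigma=S^{-1}+AA^T=(S-L)^{-1},\qquad L=SA(I+A^TSA)^{-1}A^TS. \tag{1}
$$

The row $a_i\in\mathbb R^r$ of $A$ is the loading of node $i$. Its length $|a_i|$ measures how strongly the node is driven, and its direction is the node's tuning. The graphical Lasso (Yuan and Lin, 2007; Banerjee et al., 2008; Friedman et al., 2008) is

$$
\widehat\Theta=\operatorname*{argmin}_{\Theta\succ0}\Big\{\operatorname{tr}(\widehat\Sigma\Theta)-\log\det\Theta+\lambda\sum_{i\ne j}|\Theta_{ij}|\Big\}.
$$

Its thresholded version keeps the entries with $|\widehat\Theta_{ij}|>\tau$.

Chandrasekaran et al. (2012) estimate $S$ and $L$ jointly from $n\gtrsim p$ samples. Peng and Shen (2026) extend this approach to contaminated data and indefinite $L$, again with $n$ polynomial in $p$. Ren and Zhou (2012) instead threshold the CLIME estimator of Cai et al. (2011), and need the entries of $L$ to be small. Wang and Allen (2021), building on Vinci et al. (2019), threshold the graphical Lasso. They assume that

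$$
\eta:=\|(S-L)^{-1}-S^{-1}\|_\infty=O\big(\sqrt{\log p/n}\big),
$$

where $\|\cdot\|_\infty$ is the largest absolute entry. By (1), $\eta=\max_i|a_i|^2$, so this excludes any input of fixed strength.

On the negative side, the unthresholded estimator can select the wrong graph when irrepresentability fails (Meinshausen, 2008; Ravikumar et al., 2011). The closest work is that of Heinävaara et al. (2016), who show that $\ell_1$ methods perform poorly on factor-like models. There the factors are themselves observed, the true precision matrix has large entries, and CLIME fails too. Carter (2026) observes that variables with high variance tend to be selected as hubs. These works do not determine the size of the false edges caused by an unobserved input.

### 1.2 Contribution

For one latent variable with $\underline a\le|a_i|\le\bar a$ and a weakly coupled graph, we show that the worst-case entrywise error is of order $p\lambda^2$, for large $p$, inside the region

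$$
\lambda<\bar a^2\qquad\text{and}\qquad(\bar a-\underline a)^2>2(\underline a^2-\lambda). \tag{2}
$$

Away from this region it is $O(\lambda+1/p)$ (Theorems 1 and 2). To our knowledge, this gives the first exact recovery guarantee for the thresholded graphical Lasso with $p\gg n$ and $\eta$ of constant order.

With two latent variables, no ratio $\bar a/\underline a>1$ is safe (Theorem 3). Gaussian loadings of any fixed dimension produce false edges of size $p^{1-o(1)}\lambda^2$ on every well-conditioned graph of bounded degree (Theorem 4). In all these models the entries of $L$ are $O(\log p/p)$ and CLIME is accurate, so the failure is caused by the estimator.

## 2 Thresholded Graphical Lasso with One Latent Variable

We write $\|M\|_1$ for the sum of the absolute entries of $M$, $\|M\|_{1,\mathrm{off}}$ for the off-diagonal part of that sum, and $\|M\|_{\mathrm{row}}$ for the largest absolute row sum. Let $\Omega=\Sigma^{-1}$, and let $\theta_{\min}$ be the smallest $|S_{ij}|$ over edges. Proofs appear in the Supplementary Materials.

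Our assumptions involve a small constant $\epsilon>0$.

**Assumption 1.** The eigenvalues of $S$ lie in $[1/\kappa,\kappa]$.

**Assumption 2.** $\widehat\Sigma$ is symmetric, $\|\widehat\Sigma-\Sigma\|_\infty\le\epsilon\lambda$, and $0<\lambda\le\epsilon$.

**Assumption 3.** After a symmetric set of at most $s$ off-diagonal entries is set to zero, $\sum_{j\ne i}|S_{ij}|\le\epsilon$ for every $i$.

Assumption 3 always holds with $s$ equal to the number of nonzero off-diagonal entries, which is the parameter used by Wang and Allen. When $s=0$ we call the graph *weakly coupled*. This case includes every graph of bounded degree with sufficiently small constant weights.

Assumption 2 says that the penalty dominates the sampling error. For $n\ge7\log p$ independent samples from $N(0,\Sigma)$, Lemma 1 of Ravikumar et al. (2011) and a union bound give $\|\widehat\Sigma-\Sigma\|_\infty\le100\max_i\Sigma_{ii}\sqrt{\log p/n}$ with probability at least $1-4/p$. On that event, if all $|a_i|\le\bar a$, Assumption 2 holds simultaneously for every

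$$
\lambda\in[\lambda_n,\epsilon],\qquad\lambda_n:=100\,\epsilon^{-1}(\kappa+\bar a^2)\sqrt{\log p/n}.
$$

We begin with a bound that holds for any number of latent variables.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $\epsilon\le1/(4\kappa)$, and put $M=\|\Omega\|_{\mathrm{row}}$. Then*

$$
\|\widehat\Theta-S\|_\infty\le\|L\|_\infty+2M^2\lambda+16M^2(M+\kappa)\,p\lambda^2 .
$$

The first two terms also appear in the bound for CLIME. The third is of order $p\log p/n$ at $\lambda=\lambda_n$, and we now determine when it is present. Define

$$
D=\frac{(\bar a-\underline a)^2-2(\underline a^2-\lambda)}{\bar a^2},\qquad0<\underline a\le\bar a .
$$

In Theorems 1 and 2, $\delta\in(0,1)$ is a margin and $\epsilon\le\epsilon_0$. The positive constants $\epsilon_0,c,C$ depend only on $\kappa$ and $\delta$.

### 2.1 Exact Recovery

**Theorem 1.** *Let $r=1$ and $\underline a\le|a_i|\le\bar a$. Let Assumptions 1–3 hold with $(1+s)(\lambda+1/p)\le\epsilon$. If $D\le-\delta$, or if $\bar a^2\le(1-\delta)\lambda$, then*

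$$
\|\widehat\Theta-S\|_\infty\le\tau:=C(1+s)(\lambda+1/p).
$$

*Hence thresholding at $\tau$ recovers the signed graph whenever $\theta_{\min}>2\tau$.*

The second case is the regime of Wang and Allen, in which the penalty absorbs the latent effect as if it were noise. In the first case the latent effect exceeds the penalty in every entry, and there is no upper limit on $\eta$.

### 2.2 Spurious Hubs

**Assumption 4.** $\mathcal H$ is a set of $m$ pairwise non-adjacent nodes, with $1/(\epsilon\lambda)\le m\le\epsilon\lambda p/\bar a^2$.

**Theorem 2.** *Let $r=1$, $D\ge\delta$ and $\lambda\le(1-\delta)\bar a^2$. Let Assumptions 1–4 hold with $s=0$. Give the nodes of $\mathcal H$ the loading $\bar a$, and all other nodes the loading $\max\{\underline a,\ \lambda/\bar a+\delta\bar a/8\}\in[\underline a,\bar a]$. Then $\|L\|_\infty\le C/p$, but*

$$
\max_{i\ne j\in\mathcal H}\widehat\Theta_{ij}\ge\frac{cp}{m^2},\qquad\|\widehat\Theta-S\|_\infty\le Cp\lambda^2. \tag{3}
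$$

*Every threshold that leaves no false edge leaves at most $Cm^2$ edges in total.*

When $p\lambda^2\ge2\bar a^2/\epsilon^2$, we may take $m=\lceil1/(\epsilon\lambda)\rceil$. The two bounds in (3) then have the same order, and (2) is the exact boundary.

The following heuristic explains the constant. Take $S=I$, a strong input, and $R=\bar a/\underline a$. The estimate must nearly annihilate the loading vector. It can do so by linking the ordinary nodes to one another, at an $\ell_1$ cost of about $p$. It can also regress each of them on the average of $\mathcal H$, with coefficient $1/R$. Those links cost $2p/R$. Since the nodes of $\mathcal H$ now act as common parents, they must be joined to one another, at a further cost of $p/R^2$. The second option is cheaper when

$$
2/R+1/R^2<1,\qquad\text{that is,}\qquad R>1+\sqrt2 .
$$

It places weight of order $p$ on only $m^2$ pairs.

### 2.3 Comparison: Small $L$ Versus Small $\eta$

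Wang and Allen regard their condition on $\eta$ as similar to the condition of Ren and Zhou on $\|L\|_\infty$. Theorem 2 shows that the second cannot replace the first for the graphical Lasso.

It also shows that the constants in their theorem matter. Their statement takes $\lambda\asymp\sqrt{\log p/n}$, and their argument needs $\lambda$ to exceed $\eta$ plus the sampling error. If $\lambda$ is below $\eta$ by any fixed factor, Theorem 2 applies with small $\underline a$. It gives false edges of order $p\log p/n$, even when $S=I$ and $\eta=O(\sqrt{\log p/n})$.

## 3 Thresholded Graphical Lasso with Several Latent Variables

### 3.1 Two Latent Variables

With a second latent variable, hubs can be used to cancel a small difference in tuning between two groups. This is cheap, so the hubs no longer need large loadings.

**Theorem 3.** *Fix $\kappa$ and any $0<\underline a<\bar a$. There are constants $\epsilon_0,c,C>0$ and three vectors in $\mathbb R^2$, with lengths in $[\underline a,\bar a]$, that have the following property. Let Assumptions 1–4 hold with $s=0$ and $\epsilon\le\epsilon_0$. Use the three vectors as the loadings of $\mathcal H$ and of two halves of its complement. Then all conclusions of Theorem 2 hold.*

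**Corollary 1.** *Fix $\kappa$, $0<\underline a<\bar a$ and a sufficiently small $\epsilon$. Let $S$ be weakly coupled, have bounded degree, and satisfy Assumption 1. Let $p\to\infty$ with $\log p=o(n)$ and $n=o(p\log p)$.*

*(a) Suppose that $r=1$ and $\bar a/\underline a<1+\sqrt2$. For all loadings with lengths in $[\underline a,\bar a]$, the choice $\lambda=\lambda_n$, $\tau=C\lambda_n$ recovers the signed graph with probability tending to one, provided $\theta_{\min}>2\tau$.*

*(b) Suppose that $r=1$ and $\bar a/\underline a>1+\sqrt2$, or that $r=2$. For some loadings with lengths in $[\underline a,\bar a]$, with probability tending to one, every $\lambda\in[\lambda_n,\epsilon]$ and every $\tau$ give either a false edge or only $O(n/\log p)=o(p)$ edges.*

In case (b), even oracle tuning over this range cannot recover a chain graph.

### 3.2 Random Loadings

The loadings above were chosen to cause failure. The next result shows that random loadings do the same. It does not need weak coupling.

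**Theorem 4.** *Fix $r,d,\kappa$, $\beta\in(0,1/2)$ and $\nu>0$, and let $\epsilon$ be a sufficiently small constant. Let $S$ be deterministic, satisfy Assumption 1, and have maximum degree at most $d$. Let $A=\sigma\Xi$, where $0<\sigma\le1$ and $\Xi$ has independent standard normal entries.*

*With probability tending to one as $p\to\infty$, we have $\|L\|_\infty\le C\log p/p$, and the following hold for every $\lambda\in[p^{-\beta},\min\{\sigma^2,(\log p)^{-3}\}]$ and every $\widehat\Sigma$ satisfying Assumption 2.*

*(a) Some non-adjacent pair $i\ne j$ has $\widehat\Theta_{ij}\ge p^{1-2\beta-\nu}$. Both nodes are among the $p^{\beta+\nu}$ with the longest loadings, and the angle between $a_i$ and $a_j$ is at most $\nu$.*

*(b) $\|\widehat\Theta-S\|_\infty\le Cp\lambda^2\log^2p$.*

*(c) Every threshold that leaves no false edge leaves at most $Cp^{2\beta+\nu}$ edges.*

At $\lambda=p^{-\beta}$, parts (a) and (b) determine the exponent of the largest false edge to within $\nu$. If $n\le p^{2\beta}$, then $\lambda_n\ge p^{-\beta}$. Thus, with penalties in this range, a connected graph cannot be recovered from $p^{1-c}$ samples for any fixed $c>0$. Conversely, Proposition 1 shows that the error at $\lambda_n$ tends to zero when $n\ge p^{1+c}$.

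### 3.3 Comparison to Thresholded CLIME

If the tuning parameter $\lambda'$ of CLIME is at least $\|\Omega\|_{\mathrm{row}}\|\widehat\Sigma-\Sigma\|_\infty$, its entrywise distance from $\Omega$ is at most $4\|\Omega\|_{\mathrm{row}}\lambda'$ (Cai et al., 2011, Theorem 6; see also Ren and Zhou, 2012). In our models, $\|\Omega\|_{\mathrm{row}}\le\|S\|_{\mathrm{row}}+p\|L\|_\infty=O(\log p)$. Thresholded CLIME therefore recovers edges of constant weight from polylogarithmically many samples. The two thresholded estimators can differ in sample size by a factor of nearly $p$.

### 3.4 Practical Issues

The false edges in Theorems 2–4 lie within a small set of nodes, so an average score such as F1 need not reveal them. They are positive entries of the precision matrix and so appear as negative partial correlations.

Wang and Allen support their calcium imaging estimate by noting that it connects hubs with the same tuning. Theorem 4 shows that shared input alone can produce large edges of this kind, so agreement with tuning does not by itself validate an edge. Their data have $n\gg p$, and we make no claim about those particular edges.

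## 4 Conclusion

The graphical Lasso can turn a latent effect of size $1/p$ into false edges of size $p\lambda^2$. For a strong input and weakly coupled graphs, the critical ratio of loadings is $1+\sqrt2$ with one latent variable and $1$ with two. Gaussian loadings cause failure in every fixed dimension.

Our results concern small penalties that dominate the sampling error, as in the existing consistency theory for this estimator. They do not cover penalties below the noise level, or the boundary of (2) itself. We also do not know whether the linear dependence on $s$ in Theorem 1 is necessary.

# Supplementary Materials

## A Preliminaries and Proof of Proposition 1

Put $N=\widehat\Sigma-\Sigma$ and $\Phi(\Theta)=\operatorname{tr}(S^{-1}\Theta)-\log\det(S^{-1}\Theta)-p\ge0$. Up to a constant, the objective is

$$
J(\Theta)=\Phi(\Theta)+\operatorname{tr}(A^T\Theta A)+\langle N,\Theta-S\rangle+\lambda\big(\|\Theta\|_{1,\mathrm{off}}-\|S\|_{1,\mathrm{off}}\big).
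$$

For every $\Theta'\succ0$,

$$
J(\widehat\Theta)\le J(\Theta')\le\Phi(\Theta')+\operatorname{tr}(A^T\Theta'A)+(1+\epsilon)\lambda\|\Theta'-S\|_1. \tag{4}
$$

The function $\Phi$ is the sum of $\varphi(\ell)=\ell-1-\log\ell$ over the eigenvalues $\ell$ of $S^{-1/2}\Theta S^{-1/2}$. Since $\varphi(\ell)\ge(\sqrt\ell-1)^2$, we have $|\ell-1|\le2\sqrt{\varphi(\ell)}+\varphi(\ell)$. Writing $\|\cdot\|_*$ for the nuclear norm, we obtain

$$
\operatorname{tr}\Theta\le2\kappa(p+\Phi),\qquad\|\Theta-S\|_*\le\kappa\big(2\sqrt{p\Phi}+\Phi\big). \tag{5}
$$

Now use $\|\Theta\|_{1,\mathrm{off}}=\|\Theta\|_1-\operatorname{tr}\Theta$. For $\epsilon\le1/(4\kappa)$ this gives

$$
J(\Theta)\ge\tfrac12\Phi(\Theta)+\operatorname{tr}(A^T\Theta A)+\tfrac\lambda2\|\Theta\|_1-2\lambda(\kappa p+\|S\|_1). \tag{6}
$$

So the sublevel sets of $J$ are compact, locally uniformly in $(S,A,N)$. By strict convexity, $\widehat\Theta$ exists, is unique, and is continuous in $(S,A,N)$. Inequalities (5) and (6) also prove the following lemma.

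**Lemma 1.** *If $\|S\|_1\le C_0p$ and $J(\widehat\Theta)\le C_0\lambda p$, then, with $C=C(\kappa,C_0)$,*

$$
\|\widehat\Theta\|_1\le Cp,\qquad\operatorname{tr}(A^T\widehat\Theta A)\le C\lambda p,\qquad\sum_i|\widehat\Theta_{ii}-S_{ii}|\le\|\widehat\Theta-S\|_*\le C\sqrt\lambda\,p .
$$

The optimality condition is

$$
W:=\widehat\Theta^{-1}=\Sigma+E,\qquad E=N+\lambda Z,
$$

where $Z_{ii}=0$, $|Z_{ij}|\le1$, and $Z_{ij}\widehat\Theta_{ij}=|\widehat\Theta_{ij}|$ for $i\ne j$. For any $\Theta_1\succ0$ with inverse $W_1$, the difference $\Delta=\widehat\Theta-\Theta_1$ satisfies

$$
\Delta=-\widehat\Theta(W-W_1)\Theta_1=-\Theta_1(W-W_1)\Theta_1+\Delta W\Delta . \tag{7}
$$

Expansions of this kind are standard (Ravikumar et al., 2011; Janková and van de Geer, 2015).

**Proof of Proposition 1.** Of Assumption 1, inequality (6) used only $0\prec S\preceq\kappa I$. Since $\Omega\preceq S$, we may apply it with $(\Omega,0)$ in place of $(S,A)$. The corresponding objective vanishes at $\Omega$, so $\|\widehat\Theta\|_1\le4(\kappa+M)p$. By (7),

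$$
\widehat\Theta-\Omega=-\Omega E\Omega+(E\Omega)^T\widehat\Theta(E\Omega).
$$

Since $\|E\Omega\|_\infty\le2M\lambda$, the two terms have entries at most $2M^2\lambda$ and $4M^2\lambda^2\|\widehat\Theta\|_1$ in absolute value. ∎

**Lemma 2.** *Suppose that $\Gamma_{ij}=0$ unless $i\notin\mathcal H$ and $j\in\mathcal H$, for some set $\mathcal H$. Then $\Theta'=(I-\Gamma)^TS(I-\Gamma)$ is positive definite and $\Phi(\Theta')\le\kappa^2\|\Gamma\|_F^2$.*

**Proof.** We have $\det(I-\Gamma)=1$ and $\operatorname{tr}\Gamma=0$. Hence $\Phi(\Theta')=\operatorname{tr}(S^{-1}\Gamma^TS\Gamma)$. ∎

In Sections B–D, the constants in $O(\cdot)$ do not depend on $\epsilon$.

## B Proof of Theorem 1

By changing the signs of variables, we may assume that the loading vector $a$ is positive. Put $\rho=\lambda+1/p\le\epsilon$.

**Lemma 3.** *Suppose that $S_{ii}\in[1/\kappa,\kappa]$ and $\sum_{j\ne i}|S_{ij}|\le\epsilon$ for all $i$, and that Assumption 2 holds. In either case of Theorem 1,*

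$$
\|\widehat\Theta\|_{\mathrm{row}}\le C,\qquad\|\widehat\Theta-S\|_\infty\le C\rho. \tag{8}
$$

**Proof.** The eigenvalues of $S$ lie in $[1/(2\kappa),2\kappa]$, so Section A applies. Let $K=S-\widehat\Theta$ and $F=W-S^{-1}=aa^T+E$. Then

$$
WK=FS,\qquad KWK=SFS-K. \tag{9}
$$

For each node $i$, define

$$
\gamma^i=\frac{Ke_i}{S_{ii}},\qquad t_i=\|\gamma^i\|_1,\qquad\mu_i=a^T\gamma^i,\qquad v_i=\big((\gamma^i)^TW\gamma^i\big)^{1/2},\qquad x_i=\frac{(Sa)_i}{S_{ii}}=a_i+O(\epsilon\bar a).
$$

By (9), $(W\gamma^i)_j=a_jx_i+\lambda Z_{ij}+O(\epsilon\lambda)$. For $j\ne i$, the quantity $Z_{ij}K_{ij}$ differs from $-|K_{ij}|$ by at most $2|S_{ij}|$. Therefore

$$
v_i^2=x_i\mu_i-\lambda t_i+\lambda|\gamma^i_i|+O\big(\epsilon\lambda(1+t_i)\big). \tag{10}
$$

First suppose that $\bar a^2\le(1-\delta)\lambda$. Then $v_i^2\ge0$ and (10) give $(\delta-O(\epsilon))t_i\le|\gamma^i_i|+O(\epsilon)$. Hence

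$$
\sum_j|\widehat\Theta_{ij}|\le C(1+\widehat\Theta_{ii}). \tag{11}
$$

Since $\widehat\Theta-S=-\widehat\Theta FS$ and $\|F\|_\infty\le3\lambda$, we get $|\widehat\Theta_{ij}-S_{ij}|\le C\lambda(1+\widehat\Theta_{ii})$. Taking $j=i$ bounds $\widehat\Theta_{ii}$, and (8) follows.

From now on suppose that $D\le-\delta$. This implies

$$
\underline a^2-\lambda\ge\tfrac\delta2\bar a^2,\qquad\bar a\le3\underline a,\qquad(\bar a-\underline a)^2\le(2-\delta)(\underline a^2-\lambda). \tag{12}
$$

We show that the following two properties are equivalent. The first is closed and the second is open, so a continuity argument will prove both.

- **(P)** $\widehat\Theta_{ij}\le|S_{ij}|$ for all $i\ne j$.
- **(Q)** $v_iv_j<x_ix_j+(1-\delta/2)\lambda$ for all $i\ne j$.

*Step 1: (P) implies (8).* The vector $w=S\mathbf1$ is positive. By (12), all entries of $F$ lie in $[\delta\bar a^2/4,\,3\bar a^2]$. So $u=Ww=\mathbf1+Fw$ is positive, and $\max_ju_j\le(12/\delta)\min_ju_j$.

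Since $\widehat\Theta u=w>0$, the total size of the negative entries in row $i$ is at most $12/\delta$ times that of the positive entries. By (P), the latter is at most $\widehat\Theta_{ii}+\epsilon$. This proves (11).

By (1), $\|L\|_\infty\le\|Sa\|_\infty^2/(a^TSa)\le C/p$, and so $\|\Omega\|_{\mathrm{row}}\le C$. Now $\widehat\Theta-\Omega=-\widehat\Theta E\Omega$ gives $|\widehat\Theta_{ij}-\Omega_{ij}|\le C\lambda(1+\widehat\Theta_{ii})$. As before, (8) follows.

*Step 2: (P) implies (Q).* Fix $i$ and drop it from the notation. By Step 1, $t\le C$ and $|\gamma_i|=O(\epsilon)$. By (P), $K_{ij}\ge-2|S_{ij}|$ for $j\ne i$. So the negative entries of $\gamma$ have total size $O(\epsilon)$, and

$$
\underline a\,t-O(\epsilon\bar a)\le\mu\le\bar a\,t .
$$

From (10), and from $W\succeq aa^T+E$,

$$
v^2=x\mu-\lambda t+O(\epsilon\lambda),\qquad v^2\ge\mu^2-\lambda t^2-O(\epsilon\lambda). \tag{13}
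$$

We claim that

$$
v^2\le x^2+(1-\delta)\lambda a_i^2/\bar a^2+O(\epsilon\lambda). \tag{14}
$$

If $t\le1/10$, then $\mu\le\bar a/10\le x$, and the first relation in (13) gives (14).

Otherwise put $y=\mu/t$. This lies within $O(\epsilon\bar a)$ of $[\underline a,\bar a]$, so $y^2-\lambda\ge\delta\bar a^2/4$. Subtract the second relation in (13) from twice the first, and maximize over $t$ with $y$ fixed. Up to an error $O(\epsilon\lambda)$,

$$
v^2\le2t(xy-\lambda)-t^2(y^2-\lambda)\le\frac{(xy-\lambda)^2}{y^2-\lambda}=x^2+\lambda(\chi-1),\qquad\chi=\frac{(x-y)^2}{y^2-\lambda}.
$$

Replace $x$ by $a_i$, and $y$ by the nearest point of $[\underline a,\bar a]$. This changes $\chi$ by $O(\epsilon)$. If now $y\ge a_i$, then $(y-a_i)^2\le y^2-a_i^2\le y^2-\lambda$, so $\chi\le1$. If $y<a_i$, then (12) gives

$$
\chi\le\frac{(a_i-\underline a)^2}{\underline a^2-\lambda}\le\frac{a_i^2}{\bar a^2}\cdot\frac{(\bar a-\underline a)^2}{\underline a^2-\lambda}\le(2-\delta)\frac{a_i^2}{\bar a^2}.
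$$

In both cases $\chi-1\le(1-\delta)a_i^2/\bar a^2$, which proves (14).

By (14), $v_i^2\le x_i^2\{1+(1-\delta+C\epsilon)\lambda/\bar a^2\}$ for every $i$. Since $x_ix_j\le(1+C\epsilon)\bar a^2$, property (Q) follows for small $\epsilon$.

*Step 3: (Q) implies (P).* Suppose that $\widehat\Theta_{ij}>|S_{ij}|$ for some $i\ne j$. Then $Z_{ij}=1$ and $K_{ij}<0$. By Cauchy–Schwarz and (9),

$$
v_iv_j\ge\frac{(KWK)_{ij}}{S_{ii}S_{jj}}\ge\frac{(SFS)_{ij}}{S_{ii}S_{jj}}=x_ix_j+\lambda+O(\epsilon\lambda).
$$

This contradicts (Q).

*Step 4: continuity.* Fix $p,\lambda,\underline a,\bar a$. The triples $(S,a,N)$ allowed by the lemma form a convex set. By Steps 2 and 3, the subset on which (P) holds is both open and closed in it.

This subset contains $(I,\underline a\mathbf1,0)$. Indeed, $W=(1+\lambda)I+(\underline a^2-\lambda)\mathbf1\mathbf1^T$ has an inverse with negative off-diagonal entries, so it satisfies the optimality condition there. Hence (P) always holds, and Step 1 gives (8). ∎

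**Proof of Theorem 1.** Write $S=S_0+T$, where $T$ holds the exceptional entries of Assumption 3. Then $\|T\|_1\le\kappa s$. Each row of $T$ has Euclidean norm at most $\kappa$, so $\|S\|_{\mathrm{row}}\le C\sqrt{1+s}$.

Let $\Theta_0$ be the solution for the input $S_0^{-1}+aa^T+N$, with subgradient $Z_0$. Put $F_0=aa^T+N+\lambda Z_0$, so that $\Theta_0^{-1}=S_0^{-1}+F_0$. We compare $\widehat\Theta$ with the inverse of

$$
W_1=S^{-1}+F_0=\widehat\Sigma+\lambda Z_0 .
$$

Write $\Theta_0=S_0-S_0V_0S_0$, which means that $V_0(I+S_0F_0)=F_0$. Lemma 3 and $\|S_0^{-1}\|_{\mathrm{row}}\le2\kappa$ give $\|V_0\|_\infty\le C\rho$ and $\|V_0\|_{\mathrm{row}}\le C$. In particular,

$$
\|V_0T\|_{\mathrm{row}}\le\|V_0\|_\infty\|T\|_1\le1/2 .
$$

So $V_1=(I+V_0T)^{-1}V_0$ obeys the same two bounds as $V_0$, with the constants doubled. It satisfies $V_1(I+SF_0)=F_0$. Thus $W_1$ has inverse $\Theta_1=S-SV_1S$, and $V_1$ is symmetric.

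The same argument shows that $(S_0+\theta T)^{-1}+F_0$ is invertible for every $\theta\in[0,1]$. It is positive definite at $\theta=0$, so $W_1\succ0$.

Using $V_0-V_1=V_0TV_1$, we have

$$
\Theta_1-\Theta_0=T+S_0V_0TV_1S_0-TV_1S_0-S_0V_1T-TV_1T .
$$

Also $\|TV_1T\|_1\le\|T\|_1^2\|V_1\|_\infty\le Cs$ and $\|V_1S\|_{\mathrm{row}}\le C$. It follows that

$$
\|\Theta_1-\Theta_0\|_1\le Cs,\qquad\|\Theta_1-S\|_\infty\le C(1+s)\rho,\qquad\|\Theta_1\|_{\mathrm{row}}\le C\sqrt{1+s}. \tag{15}
$$

Let $\Delta=\widehat\Theta-\Theta_1$. Monotonicity of the subgradient gives $\langle\widehat\Theta-\Theta_0,Z_0-Z\rangle\le0$. Hence

$$
\operatorname{tr}(W_1\Delta W\Delta)=\langle\Delta,W_1-W\rangle=\lambda\langle\Delta,Z_0-Z\rangle\le2\lambda\|\Theta_1-\Theta_0\|_1\le Cs\lambda .
$$

Therefore $0\preceq\Delta W\Delta\preceq Cs\lambda\,\Theta_1$. The diagonal of $\Theta_1$ is bounded, so $\|\Delta W\Delta\|_\infty\le Cs\lambda$. By (7) and (15),

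$$
\|\Delta\|_\infty\le2\lambda\|\Theta_1\|_{\mathrm{row}}^2+Cs\lambda\le C(1+s)\lambda .
$$

Together with (15), this proves the theorem. ∎

## C Proof of Theorem 2

Write $y=\bar a$, and let $x$ be the loading outside $\mathcal H$. Let $g$ and $h$ be the indicator vectors of $\mathcal H^c$ and $\mathcal H$, so that $a=xg+yh$.

The function $f(u)=(y-u)^2-2(u^2-\lambda)$ satisfies $f(\underline a)\ge\delta y^2$ and $f(\lambda/y)=y^2-\lambda^2/y^2\ge\delta y^2$. Also $|f'|\le4y$ on $[0,y]$. Hence

$$
f(x)\ge\delta y^2/2,\qquad xy-\lambda\ge\delta y^2/8. \tag{16}
$$

Since $x\ge\delta y/8$, formula (1) gives $\|L\|_\infty\le C/p$. Assumption 4 gives $m\le\epsilon p$ and $p\lambda\ge1$. The upper bound in (3) now follows from Proposition 1.

*A candidate that uses the hubs.* Let $q=\operatorname{tr}S\ge p/\kappa$. Both $g^TSg$ and $\|Sg\|_1$ equal $q+O(\epsilon p)$. Apply Lemma 2 with

$$
\Gamma=\frac{\theta}{m}gh^T,\qquad\theta=\frac{xy-\lambda}{y^2+\lambda}\in(0,1).
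$$

Then $\Phi(\Theta')\le\kappa^2p/m=O(\epsilon\lambda p)$ and $\|\Theta'-S\|_1\le(2\theta+\theta^2)q+O(\epsilon p)$.

Moreover, $(I-\Gamma)a=(x-\theta y)g+yh$, with $0\le x-\theta y\le2\lambda/y$. Since $|g^TSh|\le\epsilon m$ and $y^2m\le\epsilon\lambda p$, we get $a^T\Theta'a=(x-\theta y)^2q+O(\epsilon\lambda p)$. By (4),

$$
J(\widehat\Theta)\le\omega q+O(\epsilon\lambda p),\qquad\omega=(x-\theta y)^2+\lambda(2\theta+\theta^2)=x^2-\frac{(xy-\lambda)^2}{y^2+\lambda}. \tag{17}
$$

Direct expansion and (16) give $\lambda-\omega=\lambda f(x)/(y^2+\lambda)\ge\delta\lambda/4$. In particular, Lemma 1 applies.

*A lower bound on the objective.* Put $c_1=\delta^2/256$, and define $\zeta>0$ by

$$
\zeta^2=\frac{(xy-\lambda)^2}{y^2+\lambda}-c_1\lambda\ \ge\ c_1y^2 .
$$

Let $z=\zeta g+\zeta^{-1}(xy-\lambda)h$ and $U=aa^T-zz^T$. Then

$$
U_{ij}=\begin{cases}\omega+c_1\lambda\in[0,\lambda],&i,j\notin\mathcal H,\\ \lambda,&\text{exactly one of }i,j\text{ in }\mathcal H,\\ -\lambda-c_1\lambda(y^2+\lambda)/\zeta^2\in[-3\lambda,-\lambda],&i,j\in\mathcal H.\end{cases}
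$$

Since $\widehat\Theta\succ0$, we have $a^T\widehat\Theta a\ge\langle U,\widehat\Theta\rangle$. By Lemma 1, the diagonal terms of this inner product sum to $(\omega+c_1\lambda)q+O(\sqrt\epsilon\,\lambda p)$.

For $i\ne j$, the quantity $U_{ij}\widehat\Theta_{ij}+\lambda|\widehat\Theta_{ij}|$ is nonnegative unless $i,j\in\mathcal H$. In that case it is at least $-2\lambda\max(\widehat\Theta_{ij},0)$. Finally, $\langle N,\widehat\Theta-S\rangle$ and $\lambda\|S\|_{1,\mathrm{off}}$ are both $O(\epsilon\lambda p)$. Therefore

$$
J(\widehat\Theta)\ge(\omega+c_1\lambda)q-2\lambda\sum_{i\ne j\in\mathcal H}\max(\widehat\Theta_{ij},0)-O(\sqrt\epsilon\,\lambda p).
$$

By (17), the sum is at least $cp$ for small $\epsilon$. It has fewer than $m^2$ terms, which proves (3).

A threshold that leaves no false edge must have $\tau\ge cp/m^2$. It keeps at most $\|\widehat\Theta\|_1/\tau\le Cm^2$ entries. ∎

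## D Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Put $x=\underline a$ and $y=(\underline a+\bar a)/2$. Let $\phi\in(0,\bar a-y]$ be a constant chosen below. The two halves, with indicator vectors $g_1$ and $g_2$, receive the loadings $(x,0)$ and $(y,\phi)$. The set $\mathcal H$, with indicator vector $h$, receives $(0,x)$. The columns of $A$ are

$$
u=xg_1+yg_2,\qquad u'=\phi g_2+xh .
$$

Assumption 4 gives $m=O(\epsilon\lambda p)$ and $\epsilon\lambda p\ge\bar a\sqrt p$.

Let $q=\operatorname{tr}S$, $b=Su$, and $\Theta_0=(S^{-1}+uu^T)^{-1}=S-bb^T/(1+u^Tb)$. Then

$$
\|\Theta_0-S\|_1\le\frac{(\sum_iS_{ii}u_i)^2}{\sum_iS_{ii}u_i^2}+O(\epsilon p)\le q-2c_2p+O(\epsilon p),
$$

where $c_2>0$ does not depend on $\phi$. The last step uses

$$
q\sum_iS_{ii}u_i^2-\Big(\sum_iS_{ii}u_i\Big)^2=\sum_{i<j}S_{ii}S_{jj}(u_i-u_j)^2\ge cp^2 .
$$

Set $\Gamma=\phi\,g_2h^T/(xm)$ and $\Theta'=(I-\Gamma)^T\Theta_0(I-\Gamma)$. Since $\|\Gamma\|_{\mathrm{row}}=\phi/x$ and $\|\Theta_0\|_1\le Cp$, we can fix $\phi$ so that $\|\Theta'-\Theta_0\|_1\le c_2p$.

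We have $\Gamma u=0$ and $(I-\Gamma)u'=xh$. Also $\det(I-\Gamma)=1$, and

$$
\operatorname{tr}(S^{-1}\Theta_0\Gamma)=\operatorname{tr}\Gamma-\frac{b^T\Gamma u}{1+u^Tb}=0 .
$$

Using $\Phi(\Theta_0)+u^T\Theta_0u=\log(1+u^Tb)$ and $\Theta_0\preceq S$, we get

$$
\Phi(\Theta')+\operatorname{tr}(A^T\Theta'A)\le\log(1+u^Tb)+\kappa^2\|\Gamma\|_F^2+\kappa x^2m=O(\epsilon\lambda p).
$$

By (4), $J(\widehat\Theta)\le\lambda\{q-c_2p+O(\epsilon p)\}$. So Lemma 1 applies, and the definition of $J$ gives $\|\widehat\Theta\|_{1,\mathrm{off}}\le q-c_2p+O(\epsilon p)$. Consequently

$$
g_1^T\widehat\Theta g_1+g_2^T\widehat\Theta g_2\ge\sum_{i\notin\mathcal H}\widehat\Theta_{ii}-\|\widehat\Theta\|_{1,\mathrm{off}}\ge c_2p-O(\sqrt\epsilon\,p).
$$

Both $g_1$ and $g_2$ are linear combinations of $u,u',h$ with constant coefficients. So the left side is at most

$$
C\{\operatorname{tr}(A^T\widehat\Theta A)+h^T\widehat\Theta h\}\le C\,h^T\widehat\Theta h+O(\epsilon p).
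$$

Thus $h^T\widehat\Theta h\ge cp$ for small $\epsilon$. The diagonal contributes only $O(\sqrt\epsilon\,p)$ to this sum, which proves the lower bound in (3).

Finally, $A^TSA\succeq cpI$, so $\|L\|_\infty\le C/p$. The remaining conclusions follow as in Section C. ∎

**Proof of Corollary 1.** At $\lambda=0$, the quantity $D$ has the sign of $\bar a/\underline a-(1+\sqrt2)$. We have $\lambda_n\to0$ and $p\lambda_n^2\to\infty$, so part (a) follows from Theorem 1.

For part (b), take $m=\lceil1/(\epsilon\lambda_n)\rceil=o(p)$. Bounded degree provides $m$ pairwise non-adjacent nodes, and Assumption 4 then holds for all $\lambda\ge\lambda_n$ once $p$ is large. For $r=1$, choose $\delta$ and $\epsilon$ small enough that Theorem 2 applies for all $\lambda\in[\lambda_n,\epsilon]$, with smaller loading equal to $\underline a$. For $r=2$, use Theorem 3. ∎

## E Proof of Theorem 4

Let $\xi_i$ and $b_i$ be the rows of $\Xi$ and $S\Xi$, and put $B=\sum_i|b_i|$. Set $u=\min(\nu,1-2\beta)/5$ and

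$$
\rho_j=\sqrt{2(1-\beta-ju)\log p},\qquad\mathcal H_j=\{i:|\xi_i|>\rho_j\},\qquad j=1,2 .
$$

Partition the unit sphere of $\mathbb R^r$ into $k=k(r,\epsilon)$ cells of positive measure and angular diameter at most $\epsilon\le\nu$. Assign node $i$ to the cell of $\xi_i/|\xi_i|$. With probability tending to one:

- each cell contains $p^{\beta+ju+o(1)}$ nodes of $\mathcal H_j$, for $j=1,2$;
- $\max_i|\xi_i|^2\le3\log p$ and $\frac p2I\preceq\Xi^T\Xi\preceq2pI$;
- $cp\le B\le Cp$.

The first statement follows from the Gaussian tail and Chebyshev's inequality. The second follows from a union bound and the law of large numbers. For the third, $B$ is a $\kappa\sqrt p$-Lipschitz function of $\Xi$ with mean of order $p$, so Gaussian concentration applies.

We work on this event. All $o(\cdot)$ terms are uniform in $\lambda$ and $\widehat\Sigma$. By (1), $\|L\|_\infty\le C\max_i|b_i|^2/p\le C\log p/p$.

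*Step 1: a candidate that uses $\mathcal H_1$.* Let column $l$ of $\Pi\in\mathbb R^{p\times k}$ be the uniform probability vector on the nodes of $\mathcal H_1$ in cell $l$. Every unit vector has inner product at least $(1-\epsilon)\rho_1$ with the row of $\Pi^T\Xi$ that belongs to its cell. So the convex hull of these rows contains the ball of radius $(1-\epsilon)\rho_1$. Hence $S\Xi=G\Pi^T\Xi$ for a nonnegative matrix $G$ whose $i$th row sums to $|b_i|/((1-\epsilon)\rho_1)$. In particular,

$$
\|G\|_1=\frac{B}{(1-\epsilon)\rho_1},\qquad\|G\|_F^2\le\frac{Cp}{\rho_1^2}.
$$

Let $P$ be the coordinate projection onto $\mathcal H_1^c$, and apply Lemma 2 with $\Gamma=PS^{-1}G\Pi^T$. Then $(I-\Gamma)\Xi=(I-P)\Xi$, and

$$
\Phi(\Theta')+\operatorname{tr}(A^T\Theta'A)\le p^{1-\beta-u+o(1)}+p^{\beta+u+o(1)}=o(\lambda p/\rho_1).
$$

Since $SPS^{-1}G=G-S(I-P)S^{-1}G$, we also have

$$
\|S\Gamma\|_1\le\|G\|_1+C\sqrt{k|\mathcal H_1|}\,\|G\|_F,\qquad\|\Gamma^TS\Gamma\|_1\le Ck\|G\|_F^2 .
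$$

Thus $\|\Theta'-S\|_1\le2\|G\|_1+o(p/\rho_1)$. By (4), for large $p$,

$$
J(\widehat\Theta)\le(2+C\epsilon)\lambda B/\rho_1. \tag{18}
$$

Lemma 1 now gives $\|\widehat\Theta\|_1\le Cp$. Since $\|\Omega\|_{\mathrm{row}}\le C\log p$, the last step in the proof of Proposition 1 yields part (b).

*Step 2: the total correction is small.* Let $K=S-\widehat\Theta$, and let $\mathcal E$ be the support of $S$, including the diagonal. A symmetric sign matrix supported on $\mathcal E$ has operator norm at most $d+1$. So Lemma 1 gives

$$
\|K_{\mathcal E}\|_1\le(d+1)\|K\|_*\le C\sqrt\lambda\,p=o(p/\log p). \tag{19}
$$

The triangle inequality gives

$$
J(\widehat\Theta)\ge\sigma^2\operatorname{tr}(\Xi^T\widehat\Theta\Xi)+(1-\epsilon)\lambda\|K\|_1-2\lambda\|K_{\mathcal E}\|_1 .
$$

Define the norm $\|X\|_{\widehat\Theta}=\operatorname{tr}(X^T\widehat\Theta X)^{1/2}$. From (18), (19) and $\lambda\le\sigma^2$,

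$$
\|K\|_1\le(2+C\epsilon)B/\rho_1,\qquad\|\Xi\|_{\widehat\Theta}=o(\sqrt p). \tag{20}
$$

*Step 3: the correction must involve $\mathcal H_2$.* Write $\Xi=\Xi'+\Xi''$, where $\Xi''$ holds the rows in $\mathcal H_2$, and let $\xi_i'$ be the rows of $\Xi'$. Let $Y$ have rows $y_i=b_i/|b_i|$ when $|\xi_i|\le\sqrt{\rho_1}$, and $y_i=0$ otherwise.

At most $\|\Xi\|_F^2/\rho_1=o(p)$ rows of $Y$ vanish, and $\|\Xi''\|_F^2=o(p)$. By Cauchy–Schwarz, $\operatorname{tr}(Y^TS\Xi')=B-o(p)$.

For all $i,j$ and large $p$,

$$
|y_i||\xi'_j|+|y_j||\xi'_i|\le\max(\rho_2,2\sqrt{\rho_1})=\rho_2 .
$$

Since $K$ is symmetric, $|\operatorname{tr}(Y^TK\Xi')|\le\rho_2\|K\|_1/2$. By (20),

$$
\operatorname{tr}(Y^T\widehat\Theta\Xi')\ge B\{1-(1+C\epsilon)\rho_2/\rho_1\}-o(p)\ge cp .
$$

The last inequality holds for small $\epsilon$, because $\rho_2/\rho_1$ is a constant below one.

Now $\|Y\|_{\widehat\Theta}^2\le\|\widehat\Theta\|_1\le Cp$, so Cauchy–Schwarz gives $\|\Xi'\|_{\widehat\Theta}\ge c\sqrt p$. By (20) and the triangle inequality, $\|\Xi''\|_{\widehat\Theta}\ge c\sqrt p$ as well.

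*Step 4: a false edge within one cell.* Split the rows of $\Xi''$ by cell. By the triangle inequality, the set $\mathcal G$ of nodes of $\mathcal H_2$ in some cell satisfies

$$
\sum_{i,j\in\mathcal G}\widehat\Theta_{ij}\langle\xi_i,\xi_j\rangle\ge cp/k^2 .
$$

All these inner products lie in $[0,3\log p]$. By (19), the pairs in $\mathcal E$ contribute at most

$$
3\log p\,\{\kappa(d+1)|\mathcal H_2|+\|K_{\mathcal E}\|_1\}=o(p).
$$

Hence some non-adjacent pair $i\ne j$ in $\mathcal G$ has

$$
\widehat\Theta_{ij}\ge\frac{cp}{k^2|\mathcal H_2|^2\log p}=p^{1-2\beta-4u-o(1)}\ge p^{1-2\beta-\nu}.
$$

Since $|\mathcal H_2|\le p^{\beta+\nu}$, this proves part (a). Part (c) follows from part (a) and $\|\widehat\Theta\|_1\le Cp$. ∎

## References

Banerjee, O., El Ghaoui, L. and d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *J. Mach. Learn. Res.* 9, 485–516.

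Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106, 594–607.

Carter, J. S. (2026). Parameterising Gaussian graphical models. arXiv:2609.00288.

Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40, 1935–1967.

Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* 9, 432–441.

Heinävaara, O., Leppä-aho, J., Corander, J. and Honkela, A. (2016). On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532.

Janková, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.* 9, 1205–1229.

Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. *Statist. Probab. Lett.* 78, 880–884.

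Peng, C. and Shen, X. (2026). Robust latent variable graphical models: exact recovery and fundamental limits. arXiv:2610.27010.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5, 935–980.

Ren, Z. and Zhou, H. H. (2012). Discussion: Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40, 1989–1996.

Vinci, G., Dasarathy, G. and Allen, G. I. (2019). Graph quilting: graphical model selection from partially observed covariances. arXiv:1912.05573.

Wang, M. and Allen, G. I. (2021). Thresholded graphical Lasso adjusts for latent variables: application to functional neural connectivity. arXiv:2104.06389.

Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. *Biometrika* 94, 19–35.
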